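# THE VALUE OF KNOWING THE NULL REGION IN A FUNCTIONAL LINEAR MODEL WITH A STATIONARY PREDICTOR

Claude

*Autonomous unpublished manuscript*

*Abstract:* Estimators of a coefficient function that vanishes on sub-regions are judged by whether they match an oracle that knows those sub-regions. We ask how much the oracle gains. We compare the pointwise variances of two least squares spline estimators with the same $k$ equal knot intervals, only one of which is constrained to vanish on the null region. The predictor is stationary and Gaussian with a decreasing spectral density $e^{-Q}$, and $k\to\infty$ with $k=o(n)$. When $Q$ is eventually smooth and concave, the variance ratio tends to one at every interior non-null point if and only if $Q'(\omega)\log\omega\to0$. In particular, the oracle gains nothing for any Matérn predictor. If instead $Q'(\omega)\log\omega\to\pi R\in(0,\infty)$, the null region has a finite range of influence. At a point at distance $d$ from it, and farther than $d$ from the ends of the domain, the ratio tends to one when $d>R$ and equals $\exp\{k^{1-d/R+o(1)}\}$ when $d<R$. When $Q$ is asymptotically linear, the ratio is exponential in $k$, with a rate given by a Green potential of the null region. We also find its growth when $Q$ is of order $\omega^\alpha$, $\alpha>1$.

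*Key words and phrases:* Blaschke product, B-spline basis function, functional linear regression, null region, oracle property, screening effect.

## 1. Introduction

We consider independent observations from the functional linear regression model

$$Y_i=\int_0^T X_i(t)\beta(t)\,dt+e_i,\qquad i=1,\ldots,n,\tag{1.1}$$

where $e_i\sim N(0,\sigma^2)$ is independent of the process $X_i$, and $\beta$ is zero on a null region $\mathcal T$.

Spline estimation of $\beta$ was studied by Cardot, Ferraty, and Sarda (2003). James, Wang, and Zhu (2009) used the Dantzig selector to obtain estimates with zero regions. Zhou, Wang, and Wang (2013) proposed a two-stage estimator and established an oracle property in the sense of Fan and Li (2001): outside $\mathcal T$, their estimator has the limiting distribution of the spline estimator that is told $\mathcal T$. Lin et al. (2017) pursued the same goal with a functional SCAD penalty. Hall and Hooker (2016) and Guan, Lin, and Cao (2020) treated null regions at one end of the domain.

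The oracle is a meaningful benchmark for variance only if it improves on the estimator that ignores $\mathcal T$. In a parametric model with correlated covariates it typically does. In (1.1) this is less clear, since the coefficients it removes belong to distant parts of the curve. Table 5 of Zhou, Wang, and Wang (2013) gives reason for doubt: on the non-null region, ordinary least squares has error 0.240 and the oracle has error 0.257. Leeb and Pötscher (2008) criticized the oracle property for its lack of uniformity, but we know of no work that determines the advantage of the oracle itself in this model.

In this paper, we determine that advantage for least squares splines with a common knot spacing and a stationary Gaussian predictor. Among decreasing spectral densities that are eventually smooth and log-convex, the dividing line is the decay $\exp(-c\omega/\log\omega)$. With slower decay the oracle has no first-order advantage at interior points. At this decay, the advantage extends to distance $c/\pi$ from the null region, for points nearer to it than to the ends of the domain. For the Cauchy and squared exponential covariances, it is at least exponential in the number of knots at every interior non-null point.

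The closest earlier work is on the screening effect in kriging. For piecewise constant splines, our variance is proportional to the reciprocal of the error in interpolating one block average of $X$ from the others in the model. Stein (2002) proved that distant lattice observations are asymptotically irrelevant for regularly varying spectral densities, and the corresponding special case of our Theorem 1 is an analogue of his result. Stein (2011) proposed, for a different configuration of sites, the weaker condition that $f(\omega+v)/f(\omega)\to1$ locally uniformly in $v$. We go beyond regular variation to a necessary and sufficient condition, and find that Stein's weaker condition does not suffice for our problem.

Widom (1964) found sublinear, linear, and superlinear regimes of $-\log f$ for the eigenvalues of the covariance operator. Our threshold lies inside his first regime, and is invisible on the logarithmic scale of those results. The products of hyperbolic tangents in our proofs are a standard tool in the optimal recovery of analytic functions (Fisher and Micchelli (1980); Sugihara (2003)).

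Section 2 defines the two estimators. Section 3 states the results, Section 4 gives examples, and Section 5 contains concluding remarks. The conditions are collected in the Appendix, followed by the proofs.

## 2. Estimation With and Without the Null Region

We take $X$ to be a mean-zero stationary Gaussian process with covariance $\int e^{i\omega x}f(\omega)\,d\omega$, where $f=e^{-Q}$ is even and nonincreasing on $[0,\infty)$. The null region is a finite union of closed intervals. For a function $s$ of compact support, write

$$\|s\|_X^2=\operatorname{Var}\int Xs=\int|\hat s(\omega)|^2f(\omega)\,d\omega,\qquad \hat s(\omega)=\int s(x)e^{-i\omega x}dx.$$

Fix a degree $h\ge0$, and place knots at $\tau_j=j\delta$, where $\delta=T/k$. For $S\subseteq[0,T]$, let $\mathcal S_k(S)$ be the space of splines of degree $h$ on $[0,T]$ that vanish outside $S$. No boundary conditions are imposed at $0$ and $T$. Let $\hat\beta_S$ be the least squares estimator over this space.

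The *full* estimator uses $F=[0,T]$, and thus all $k+h$ B-splines. The *oracle* estimator uses $O$, the closure of $[0,T]\setminus\mathcal T$. Giving both the same knots separates the effect of knowing $\mathcal T$ from that of changing the resolution.

Let $\boldsymbol B_S(t)$ be the B-spline basis of $\mathcal S_k(S)$, of dimension $q_S$, and let $\Gamma_S$ be the covariance matrix of $\int X\boldsymbol B_S$. Define

$$V_k(S,t)=\boldsymbol B_S^T(t)\Gamma_S^{-1}\boldsymbol B_S(t)=\sup_{0\ne s\in\mathcal S_k(S)}\frac{s(t)^2}{\|s\|_X^2}.\tag{2.1}$$

When $\beta\in\mathcal S_k(S)$, $\sigma^2V_k(S,t)/n$ is the information bound for $\beta(t)$. In general, let $\beta_S$ be the $\|\cdot\|_X$-projection of $\beta$ on $\mathcal S_k(S)$. For $n>q_S+1$, we show in Section A.6 that

$$E\hat\beta_S(t)=\beta_S(t),\qquad \operatorname{Var}\hat\beta_S(t)=\frac{\sigma^2+\|\beta-\beta_S\|_X^2}{n-q_S-1}\,V_k(S,t).\tag{2.2}$$

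Hence, if $k\to\infty$ and $k=o(n)$,

$$\frac{\operatorname{Var}\hat\beta_F(t)}{\operatorname{Var}\hat\beta_O(t)}=\{1+o(1)\}\,G_k(t),\qquad G_k(t)=\frac{V_k(F,t)}{V_k(O,t)}\ge1.$$

We call $G_k(t)$ the *gain* of the oracle. It does not depend on $n$. We impose no eigenvalue conditions on the design matrix.

## 3. Gain of the Oracle

Fix $t\in(0,T)\setminus\mathcal T$, and put

$$d=\operatorname{dist}(t,\mathcal T),\qquad D=\min(t,T-t).$$

Conditions $A_1$ and $A_2$ in the Appendix formalize the setting of Section 2. Condition $A_3$ requires $Q$ to be continuously differentiable and concave for large $\omega$. Under $A_3$, define the *horizon*

$$R=\frac1\pi\limsup_{\omega\to\infty}Q'(\omega)\log\omega\in[0,\infty].$$

Beyond the horizon, the oracle has no advantage.

**Theorem 1.** *Under $A_1$–$A_3$, if $\min(d,D)>R$, then $G_k(t)\to1$ as $k\to\infty$.*

Within the horizon, the advantage exceeds every power of $k$, at least along a subsequence.

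**Theorem 2.** *Under $A_1$–$A_3$, if $d<\min(D,R)$, then*

$$\log G_k(t)\le k^{1-d/R+o(1)},$$

*with equality along a subsequence. Here $d/\infty=0$. If $Q'(\omega)\log\omega$ has a finite limit, equality holds along the whole sequence.*

When $R>0$, there are points near the boundary of $\mathcal T$ with $d<\min(D,R)$. Thus, under $A_1$–$A_3$,

$$G_k(t)\to1\ \text{ for all }t\in(0,T)\setminus\mathcal T\quad\Longleftrightarrow\quad Q'(\omega)\log\omega\to0.$$

The reason for the horizon is as follows. Each coefficient known to be zero at distance $x$ from $t$ acts on the variance through a factor $\tanh^2\{\pi x/(2\varepsilon)\}$, where $\varepsilon$ is the slope of $Q$ at the frequency $\pi/\delta$. The number of these coefficients is of order $k$, so their joint effect is governed by $ke^{-\pi d/\varepsilon}$. Lemma 1 in the Appendix makes this precise, and also gives part (i) of the next result.

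**Theorem 3.** *Assume $A_1$ and $A_2$.*

(i) *If $Q(\omega)/\omega\to a\in(0,\infty)$, then*

$$\frac1k\log G_k(t)\to\frac2T\int_{\mathcal T}\log\coth\frac{\pi|x-t|}{2a}\,dx.$$

(ii) *If $Q(\omega)\asymp\omega^\alpha$ for large $\omega$, with $\alpha>1$, then*

$$\log G_k(t)=\Big(2-\frac2\alpha\Big)\frac{|\mathcal T|}{T}\,k\log k+O(k).$$

The integrand in (i) is the Green function of the strip $|\operatorname{Im}z|<a/2$. In (ii), the leading term depends on the null region only through its length.

In the setting of Theorem 1, the two estimators are asymptotically equivalent.

**Corollary 1.** *Assume $A_1$–$A_3$, $\min(d,D)>R$, $k\to\infty$, and $k=o(n)$. Then the variables*

$$\{n/V_k(O,t)\}^{1/2}\{\hat\beta_S(t)-\beta_S(t)\},\qquad S=F,\ O,$$

*differ by $o_p(1)$ and converge in distribution to $N(0,\sigma^2)$. If also $\beta\in C^r[0,T]$ for an integer $1\le r\le h+1$, and $nk^{-2r}\to0$, the same holds with $\beta(t)$ in place of $\beta_S(t)$.*

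The last rate condition is the undersmoothing condition in Theorem 2(iii) of Zhou, Wang, and Wang (2013). Under it, ordinary least squares satisfies the distributional half of the oracle property at $t$ without any selection.

## 4. Examples

Table 1 applies the theorems to several predictors.

**Table 1.** Gain of the oracle at $t\in(0,T)\setminus\mathcal T$, under $A_1$–$A_2$, and $A_3$ in the first four rows.

| Predictor | $Q(\omega)$ for large $\omega$, up to an additive constant | $G_k(t)$ |
|---|---|---|
| Matérn, any $\nu>0$ | $(\nu+\frac12)\log(1+\omega^2)$ | $\to1$ |
| Stretched exponential spectrum | $c\omega^\alpha$, $0<\alpha<1$ | $\to1$ |
| Subcritical | $\omega/(\log\omega\,\log\log\omega)$ | $\to1$ |
| Critical | $c\omega/\log\omega$ | $\to1$ if $\min(d,D)>c/\pi$; $\exp\{k^{1-\pi d/c+o(1)}\}$ if $d<\min(D,c/\pi)$ |
| Cauchy covariance $(1+x^2/a^2)^{-1}$ | $a\omega$ | exponential, as in Theorem 3(i) |
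| Squared exponential covariance | $c\omega^2$ | $k^{k\lvert\mathcal T\rvert/T}e^{O(k)}$ |

In the third row, $\int Q(\omega)(1+\omega^2)^{-1}d\omega=\infty$. By Krein's criterion, this process is perfectly predictable from its past (Dym and McKean (1976)), and yet the oracle gains nothing. In the fourth row the process is not analytic, and yet the gain near $\mathcal T$ is unbounded. So neither predictability nor analyticity is the dividing line.

For a Matérn predictor, the proof of Theorem 1 gives $V_k(O,t)\asymp k^{2\nu+2}$. The undersmoothing condition is then compatible with consistency when $r>\nu+1$. For the other rows it is not, and the relevant part of Corollary 1 is the one centered at $\beta_S(t)$.

## 5. Concluding Remarks

For predictors with $R=0$, identifying the null region improves interpretation and removes the error on $\mathcal T$ itself. It does not reduce the first-order variance of the least squares spline at a fixed interior non-null point. A large improvement there must come from another source, such as fewer knots or shrinkage. For the analytic predictors of Theorem 3, the null region carries a great deal of information about the rest of the coefficient function.

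Our results concern stationary predictors and unpenalized splines with equally spaced knots. We make no claim about minimax risk over smoothness classes. Theorems 1 and 2 leave out the boundary case $d=R<D$, and the points with $D\le\min(d,R)$, for which an end of the domain is within the horizon and at least as close as $\mathcal T$.

## Appendix: Assumptions and Technical Details

### A.1. Notation and assumptions

$A_1$: $X$ is a mean-zero stationary Gaussian process. Its spectral density $f=e^{-Q}$ is even, continuous, positive, integrable, and nonincreasing on $[0,\infty)$.

$A_2$: $\mathcal T\subsetneq[0,T]$ is a nonempty finite union of closed intervals of positive length, and $\beta\in L^2[0,T]$ vanishes on $\mathcal T$.

$A_3$: For some $\omega_0\ge e$, $Q$ is continuously differentiable and concave on $[\omega_0,\infty)$.

Put $p=h+1$ and $\Omega=\pi/\delta$. Positive constants $c$ and $C$ do not depend on $k$. A quantity is *negligible* if it is $O(k^{-N})$ for every $N$.

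For $j\in\mathbb Z$, let $B_j$ be the B-spline supported on $[\tau_j,\tau_{j+p}]$, so that $\hat B_0(\omega)=\delta\{(1-e^{-i\delta\omega})/(i\delta\omega)\}^p$. A *lattice spline* is a finite sum $s=\sum c_jB_j$ on $\mathbb R$. With $\hat c(u)=\sum c_je^{-i\tau_ju}$,

$$\|s\|_X^2=\int_{-\Omega}^{\Omega}|\hat c|^2g,\qquad g(u)=\sum_{l\in\mathbb Z}|\hat B_0(u+2\Omega l)|^2f(u+2\Omega l).$$

Since $f$ is monotone and $\sum_l|\hat B_0(u+2\Omega l)|^2\le\delta^2$,

$$c\,\delta^2f(u)\le g(u)\le\delta^2f(u),\qquad |u|\le\Omega.\tag{A.1}$$

Let $b_j=B_j(t)$. These numbers are nonnegative, they sum to one, and at most $p$ of them are nonzero. Fix $j_0$ with $b_{j_0}\ge1/p$.

Extend $s\in\mathcal S_k(S)$ by zero, and let $\mu=s^{(p)}$ be its distributional derivative. Then $\mu$ consists of point masses at the interior knots in $S$, and of derivatives of point masses, of order at most $h$, at $0$ and $T$. Moreover,

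$$s(t)=\langle\mu,(t-\cdot)_+^h/h!\rangle.\tag{A.2}$$

Under $A_3$, put $\bar\varepsilon(u)=\{Q(u)-Q(0)\}/(u-\omega_0)$ for $u>\omega_0$. Concavity and monotonicity give

$$Q(\omega)\le Q(\Omega)+Q'(\Omega)(\omega-\Omega)+C,\qquad\omega\ge0,\tag{A.3}$$

$$Q(u)-Q(x)\le\bar\varepsilon(u)(u-x),\qquad0\le x\le u.\tag{A.4}$$

If $R<\infty$, integration gives $Q'(u)\le\bar\varepsilon(u)\le\{\pi R+o(1)\}/\log u$.

### A.2. A product formula for the variance

Define

$$\gamma_\varepsilon(x)=\log\coth\frac{\pi|x|}{2\varepsilon},\qquad U_\varepsilon(S)=\frac2\delta\int_{\mathbb R\setminus S}\gamma_\varepsilon(x-t)\,dx.$$

Since $\int_0^\infty\log\coth y\,dy=\pi^2/8$, we have $(2/\delta)\int_{\mathbb R}\gamma_\varepsilon=\varepsilon\Omega$.

**Lemma 1.** *Assume $A_1$ and $A_2$, let $S=F$ or $O$, and fix $\varepsilon_0$. Uniformly in $1/k\le\varepsilon\le\varepsilon_0$, for large $k$,*

$$\min_{0\le\omega\le\Omega}\{Q(\omega)+\varepsilon(\Omega-\omega)\}-C\log k\ \le\ \log V_k(S,t)+U_\varepsilon(S)\ \le\ \sup_{\omega\ge0}\{Q(\omega)+\varepsilon(\Omega-\omega)\}+C\log k.$$

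*The lower bound is achieved by a lattice spline in (2.1). The upper bound is also uniform in $t\in[0,T]$.*

**Proof.** For real $a$ and $|y|\le\pi/4$, we have $|\tanh a|\le|\tanh(a+iy)|\le1$, with equality on the right when $|y|=\pi/4$.

*Lower bound.* Let $J$ consist of the $j$ with $[\tau_j,\tau_{j+p}]\not\subset S$, together with the $j\ne j_0$ for which $b_j\neq0$. Set

$$W(z)=e^{-(z-t)^2}\prod_{j\in J}\tanh\frac{\pm\pi(z-\tau_j)}{2\varepsilon},$$

with signs that make every factor positive at $\tau_{j_0}$. The product converges locally uniformly on $|\operatorname{Im}z|\le\varepsilon/2$ and is bounded by one there. Shifting the line of integration gives $|\hat W(v)|\le Ce^{-\varepsilon|v|/2}$.

Take $c_j=(-1)^jW(\tau_j)$. Then $s=\sum c_jB_j\in\mathcal S_k(S)$. Poisson summation gives

$$|\hat c(u)|\le\delta^{-1}\sum_l|\hat W(u-\Omega+2\Omega l)|\le C\delta^{-1}e^{-\varepsilon(\Omega-|u|)/2},\qquad|u|\le\Omega.$$

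By (A.1), $\|s\|_X^2\le C\Omega e^{-m}$, where $m$ is the minimum in the statement.

On the other hand, $|s(t)|=b_{j_0}W(\tau_{j_0})$. The function $\gamma_\varepsilon$ is monotone on each half-line, and is at most $C\log k$ at distances $\delta/2$ or more. Comparing the sum with an integral therefore gives

$$-2\log|s(t)|\le2\sum_{j\in J}\gamma_\varepsilon(\tau_j-\tau_{j_0})+C\le U_\varepsilon(S)+C\log k.$$

The lower bound follows from (2.1).

*Upper bound.* Suppose that $m'=\sup_{\omega\ge0}\{Q(\omega)-\varepsilon\omega\}$ is finite, and put $\varepsilon'=\varepsilon+1/k$. Take $s\in\mathcal S_k(S)$ with $\|s\|_X=1$, and let $\Phi(z)=\langle\mu,(z-\cdot)^{-1}\rangle$. This rational function has at most simple poles at the interior knots in $S$, and poles of order at most $p$ at $0$ and $T$. For $\operatorname{Im}z>0$,

$$\Phi(z)=-i\int_0^\infty(i\omega)^p\hat s(\omega)e^{i\omega z}d\omega.$$

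The Cauchy–Schwarz inequality and conjugation give $|\Phi|\le k^Ce^{m'/2}$ on the lines $\operatorname{Im}z=\pm\varepsilon'/2$.

Let $\Pi(z)=\prod\tanh\{\pi(z-\tau)/(2\varepsilon')\}$, the product being over the interior knots in $S$, and over $0$ and $T$ taken $p$ times each. Then $\Pi\Phi$ is analytic in the strip between the two lines and vanishes at infinity. By the maximum principle, $|\Phi|\le k^Ce^{m'/2}/|\Pi|$ in the strip.

Let $x_*$ be the midpoint of the knot interval containing $t$. By (A.2),

$$s(t)=\frac1{2\pi i}\oint\Phi(z)\frac{(t-z)^h}{h!}\,dz,$$

where the contour is the boundary of $[-T,x_*]\times[-\varepsilon'/2,\varepsilon'/2]$. On this contour, every factor of $\Pi$ is at least as large in modulus as at $x_*$. Hence

$$\log s(t)^2\le m'+2\sum_\tau\gamma_{\varepsilon'}(\tau-x_*)+C\log k\le m'+\frac2\delta\int_S\gamma_{\varepsilon'}(x-t)\,dx+C\log k.$$

Replacing $\varepsilon'$ by $\varepsilon$ in the last integral term costs at most $(\varepsilon'-\varepsilon)\Omega=O(1)$. The term then equals $\varepsilon\Omega-U_\varepsilon(S)$. ∎

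Under $A_3$, taking $\varepsilon=Q'(\Omega)+1/k$ and using (A.3) gives

$$\|s\|_\infty\le k^Ce^{Q(\Omega)/2}\|s\|_X,\qquad s\in\mathcal S_k(F).\tag{A.5}$$

### A.3. Proof of Theorem 1

For a lattice spline, $s(t)=(2\Omega)^{-1}\int_{-\Omega}^\Omega\hat c\,\overline{\hat b}$. The supremum of $s(t)^2/\|s\|_X^2$ over lattice splines is therefore

$$V_\infty=\frac{L^2}{(2\Omega)^2},\qquad L^2=\int_{-\Omega}^\Omega\frac{|\hat b|^2}{g},$$

which is a form of Kolmogorov's interpolation formula. Since $V_k(O,t)\le V_k(F,t)$, it suffices to prove that $V_k(O,t)\ge\{1-o(1)\}V_\infty$ and $V_k(F,t)\le\{1+o(1)\}V_\infty$.

**Step 1: preliminary bounds.** Put $\eta=1/\log k$, and let $E=\{u:\operatorname{dist}(u,2\Omega\mathbb Z)\ge\eta\Omega\}$. Integrals over $E$ are taken over one period.

The function $\hat b$ is a trigonometric polynomial in $\delta u$ with $p$ consecutive frequencies, $|\hat b|\le1$, and $\hat b(0)=1$. Equivalence of norms gives $\int_{\Omega/2}^\Omega|\hat b|^2\ge c\Omega$. By (A.1),

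$$\int_{|u|\le2\eta\Omega}\frac{|\hat b|^2}{\delta^2f}\le C\eta\Omega\delta^{-2}e^{Q(\Omega/2)}\le C\eta L^2.\tag{A.6}$$

At distance at least $\eta\Omega/2$ from $2\Omega\mathbb Z$, the logarithmic derivative of $|\hat B_0|^2f$ is at most $C/(\eta\Omega)+Q'(\eta\Omega/2)$ in modulus. Since $R<\infty$,

$$\log(|\hat B_0|^2f)\ \text{ and }\ \log g\ \text{ have Lipschitz constant }C/\log k\tag{A.7}$$

on each component of that set.

Choose $R<R_1<R_2<R_3<d'<\min(d,D)$, and put $\varepsilon_i=\pi R_i/\log k$. By (A.1) and (A.4), for large $k$,

$$g(u+v)\le Ce^{\varepsilon_1|v|}g(u),\qquad u\in E,\ v\in\mathbb R.\tag{A.8}$$

Finally, let $w=(\log k)^{-3/4}$, and write

$$W_0(x)=e^{-(x-t)^2/w^2}=\int M_0(v)e^{iv(x-t)}dv.$$

Then $W_0$ is negligible at any fixed positive distance from $t$, and $M_0$ is a normal density with standard deviation $\sqrt2(\log k)^{3/4}$.

**Step 2: lower bound for the oracle.** Let $\|\cdot\|_g$ be the norm of $L^2(g)$ over one period. Put

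$$y^*=\hat b/g,\qquad y=y^*1_E,\qquad y_v(u)=e^{-ivt}y(u-v),\qquad P(u)=e^{iut}\hat b(u).$$

Then $\|y^*\|_g=L$, and

$$\|y_v-y^*\|_g^2=\int_E\frac{|P(u)|^2g(u+v)}{g(u)^2}du-2\operatorname{Re}\int_E\frac{P(u)\overline{P(u+v)}}{g(u)}du+L^2.\tag{A.9}$$

By (A.8), $\|y_v-y^*\|_g\le CLe^{\varepsilon_1|v|/2}$ for all $v$.

We claim that $\|y_v-y^*\|_g=o(L)$ uniformly in $|v|\le(\log k)^{7/8}$. By (A.6) and (A.7), the first integral in (A.9) is $\{1+o(1)\}L^2$.

For the second, divide a period of $E$ into intervals $I$ of length between $\log k$ and $2\log k$. After rescaling $I$ to unit length, $P$ solves a monic linear differential equation of order $p$ with bounded constant coefficients. Norms on such solution spaces are uniformly equivalent, so

$$\int_I|P(u+v)-P(u)|^2du\le C\Big(\frac v{\log k}\Big)^2\int_I|P|^2.$$

By (A.7), $g$ varies by a bounded factor on each $I$. Summing over $I$ and applying the Cauchy–Schwarz inequality shows that the second integral is also $\{1+o(1)\}L^2$. This proves the claim. Combining it with the global bound,

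$$\int M_0(v)\|y_v-y^*\|_g\,dv=o(L).\tag{A.10}$$

We now modify the window so that it has exact zeros. Let

$$W(z)=W_0(z)\prod_{|\tau_j-t|\ge d'}\tanh\frac{\pm\pi(z-\tau_j)}{2\varepsilon_2},$$

with all factors positive at $t$. On the strip $|\operatorname{Im}z|\le\varepsilon_2/2$, the product is bounded by one. Where also $|\operatorname{Re}z-t|\le d'-R_3$, it differs from one by at most

$$Cke^{-\pi R_3/\varepsilon_2}=Ck^{1-R_3/R_2}.$$

On the rest of the strip, the integral of $|W_0|$ along each horizontal line is negligible. Shifting the line of integration gives

$$W(x)=\int\{M_0(v)+M_1(v)\}e^{iv(x-t)}dv,\qquad|M_1(v)|\le Ck^{-c}e^{-\varepsilon_2|v|/2}.$$

Since $\varepsilon_2-\varepsilon_1\asymp1/\log k$, (A.10) also holds with $|M_1|$ in place of $M_0$. Also, $W(t)\to1$.

Let $(a_j)$ be the real sequence with $\hat a=y$, and put $c_j=a_jW(\tau_j)$. Then $c_j=0$ unless $|\tau_j-t|<d'$, so $s=\sum c_jB_j\in\mathcal S_k(O)$ for large $k$. Furthermore,

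$$\hat c-y^*=\int(M_0+M_1)(v)\,(y_v-y^*)\,dv+\{W(t)-1\}y^*,$$

so $\|\hat c-y^*\|_g=o(L)$. It follows that $\|s\|_X\sim L$ and $s(t)\sim L^2/(2\Omega)$. Hence $V_k(O,t)\ge\{1-o(1)\}V_\infty$.

**Step 3: upper bound for the full model.** If $h=0$, every element of $\mathcal S_k(F)$ is a lattice spline, and $V_k(F,t)\le V_\infty$. For $h\ge1$ we must account for the B-splines truncated at $0$ and $T$. We construct a function that represents $s(t)$ on lattice splines, has nearly minimal norm, and is negligible near the ends.

Let $r=|\hat B_0|^2f/g$, so that $\sum_lr(\omega+2\Omega l)=1$. Let $M_*$ be $M_0$ restricted to $|v|\le\eta\Omega/2$ and renormalized. Choose a smooth, even, $2\Omega$-periodic $\theta$ with values in $[0,1]$, such that

- $\theta=0$ within $\eta\Omega$ of $2\Omega\mathbb Z$;
- $\theta=1$ beyond distance $2\eta\Omega$ from $2\Omega\mathbb Z$;
- $|\theta^{(i)}|\le C_i(\eta\Omega)^{-i}$ for all $i$.

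Set

$$\Lambda_1=\frac{\overline{\hat b}\,\theta\,(r*M_*)}{\hat B_0},\qquad\Lambda_2=\frac{\overline{\hat b}\,(1-\theta)1_{[-\Omega,\Omega]}}{\hat B_0},\qquad\varphi(x)=\frac1{2\Omega}\int(\Lambda_1+\Lambda_2)e^{-i\omega x}d\omega.$$

The $2\Omega$-translates of $\theta(r*M_*)+(1-\theta)1_{[-\Omega,\Omega]}$ sum to one. Therefore $\int\varphi s=s(t)$ for every lattice spline $s$.

By (A.7), $r*M_*\le\{1+o(1)\}r$ on the support of $\theta$. Hence

$$\int\frac{|\Lambda_1|^2}f\le\{1+o(1)\}\int\frac{|\hat b|^2r^2}{|\hat B_0|^2f}=\{1+o(1)\}L^2.$$

By (A.6), $\int|\Lambda_2|^2/f=o(L^2)$. The Cauchy–Schwarz inequality now gives

$$\Big|\int\varphi s\Big|\le\{1+o(1)\}V_\infty^{1/2}\|s\|_X,\qquad s\in\mathcal S_k(F).\tag{A.11}$$

Next, $\varphi$ is negligible on $|x-t|\ge D/2$. For the $\Lambda_2$ part, this follows from repeated integration by parts, since $e^{-i\omega t}\Lambda_2$ has compact support and is smooth on the scale $\eta\Omega$. For the other part, write

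$$\Lambda_1=\Big(\sum_j\alpha_je^{i\tau_j\omega}\Big)\,\delta^{p-1}(i\omega)^p(r*M_*),$$

where the sum is the Fourier series of $\theta\,\overline{\hat b}\,(1-e^{-i\delta\omega})^{-p}$. Integration by parts gives, for every $N$,

$$|\alpha_j|\le C_N\eta^{-p}(1+\eta|\tau_j-t|/\delta)^{-N}.$$

Because $r\le\min\{1,(\Omega/|\omega|)^{2p}\}$ and $p\ge2$, the Fourier transform of $r$ and its first $p$ derivatives are $O(k^C)$. The transform of $M_*$ and its first $p$ derivatives differ negligibly from those of $e^{-x^2/w^2}$. So the transform of $\omega^p(r*M_*)$ is $O(k^C)$ everywhere, and negligible for $|x|\ge D/4$. Summing its translates against the $\alpha_j$ proves the assertion about $\varphi$.

Write $s\in\mathcal S_k(F)$ as $s_0+s_\partial$, where $s_\partial$ collects the truncated B-splines. Then $s_\partial$ is supported within $p\delta$ of the ends, and $\|s_\partial\|_\infty\le C\|s\|_\infty$ by stability of the B-spline basis (Schumaker (1981)). Thus

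$$s(t)=s_0(t)=\int\varphi s-\int\varphi s_\partial.$$

By (A.5), the last term is a negligible multiple of $e^{Q(\Omega)/2}\|s\|_X$.

Finally, apply the lower bound of Lemma 1 with $S=F$ and $\varepsilon=\varepsilon_1$. By (A.4) the minimum there is $Q(\Omega)$, and $U_{\varepsilon_1}(F)\le Ck^{1-D/R_1}\to0$. So $V_\infty\ge k^{-C}e^{Q(\Omega)}$. With (A.11), this gives $V_k(F,t)\le\{1+o(1)\}V_\infty$. ∎

### A.4. Proof of Theorem 3

*Part (i).* Apply the lower bound of Lemma 1 with $\varepsilon=a$. Apply the upper bound with a fixed $\varepsilon>a$, and let $\varepsilon$ decrease to $a$ after letting $k\to\infty$. This gives

$$\log V_k(S,t)=\frac2\delta\int_S\gamma_a(x-t)\,dx+o(k).$$

Subtracting the expressions for $S=F$ and $S=O$ proves (i).

*Part (ii).* It suffices to show, for $S=F$ and $S=O$, that

$$\log V_k(S,t)=(2-2/\alpha)\,(|S|/T)\,k\log k+O(k).\tag{A.12}$$

For the lower bound, let $A$ be the complement of the set $J$ in the proof of Lemma 1. It has $m=k|S|/T+O(1)$ elements. Take $c_j=\prod_{i\in A\setminus\{j\}}(\tau_j-\tau_i)^{-1}$ for $j\in A$, and $c_j=0$ otherwise. Then $\hat c(\omega)$ is a divided difference of $x\mapsto e^{-i\omega x}$, so $|\hat c(\omega)|\le|\omega|^{m-1}/(m-1)!$. Hence

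$$\|s\|_X^2\le\frac{\delta^2}{\{(m-1)!\}^2}\int\omega^{2m-2}f(\omega)\,d\omega\le\exp\{(2/\alpha-2)m\log k+O(k)\},$$

while $|s(t)|=b_{j_0}|c_{j_0}|\ge e^{-Ck}$. This is the lower bound in (A.12).

For the upper bound, let $m$ now be $2p$ plus the number of interior knots in $S$. Put

$$\lambda=k^{1/\alpha},\qquad\kappa(x)=\Big\{\frac{\sin(\lambda x/m)}{\lambda x/m}\Big\}^m,\qquad\psi(x)=\frac{(t-x)_+^h}{h!}.$$

Since $\lambda/m\to0$, the function $1/\kappa$ and its first $h$ derivatives are $e^{O(k)}$ on $[0,T]$. Let $H$ be the polynomial of degree less than $m$ that agrees with $\psi/\kappa$ at the interior knots in $S$, and to order $h$ at $0$ and $T$.

Write $H=H_0+\{x(T-x)\}^pH_1$, where $H_0$ has degree less than $2p$ and matches the data at the ends. Then $H_1$ is a Lagrange interpolant of values of size $e^{O(k)}$. Its nodes are distinct lattice points and their number is of order $k$. By Stirling's formula, the Lagrange denominators are at least $e^{-Ck}$. Consequently $|H(x)|\le e^{Ck}(1+|x|)^{m-1}$.

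Also $|\kappa(x)|\le(2m/\lambda)^m(1+|x|)^{-m}$. So $\Psi=H\kappa$ satisfies $\|\Psi\|_2\le e^{Ck}(m/\lambda)^m$, and $\hat\Psi$ is supported in $[-\lambda,\lambda]$. By (A.2), $s(t)=\langle\mu,\Psi\rangle=(-1)^p\int s\Psi^{(p)}$ for $s\in\mathcal S_k(S)$. Therefore

$$|s(t)|\le C\lambda^pe^{Q(\lambda)/2}\|\Psi\|_2\|s\|_X.$$

Since $Q(\lambda)=O(k)$, this is the upper bound in (A.12). ∎

### A.5. Proof of Theorem 2

By concavity, $Q'$ has a limit. If the limit is positive, then $R=\infty$, and Theorem 3(i) gives $\log G_k(t)\asymp k$. Suppose then that $Q'\to0$, so that $\bar\varepsilon=\bar\varepsilon(\Omega)\to0$. Since $Q\to\infty$, we have $\bar\varepsilon\ge1/k$ for large $k$.

As $\varepsilon\to0$, $\gamma_\varepsilon(x)\asymp e^{-\pi|x|/\varepsilon}$ uniformly in $|x|\ge d$. Since $d<D$,

$$U_\varepsilon(O)\asymp k\varepsilon e^{-\pi d/\varepsilon},\qquad U_\varepsilon(F)\asymp k\varepsilon e^{-\pi D/\varepsilon}.\tag{A.13}$$

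By (A.4), the lower bound of Lemma 1 with $\varepsilon=\bar\varepsilon$ reads

$$\log V_k(S,t)\ge Q(\Omega)-U_{\bar\varepsilon}(S)-C\log k.\tag{A.14}$$

With (A.5), this gives $\log G_k(t)\le U_{\bar\varepsilon}(O)+C\log k\le k^{1-d/R+o(1)}$.

For the reverse inequality, put $\varepsilon=Q'(\Omega)$. We claim that, along a subsequence,

$$\varepsilon\log k\to\pi R,\qquad\bar\varepsilon/\varepsilon\to1.\tag{A.15}$$

Choose $\omega_m\to\infty$ with $Q'(\omega_m)\log\omega_m\to\pi R$. If $R=\infty$, choose $\omega_m$ so that it also maximizes $Q'(\omega)\log\omega$ on $[\omega_0,\omega_m]$. Take the largest $k$ with $\Omega\le\omega_m$. Then $Q'(\omega_m)\le\varepsilon\le\bar\varepsilon$.

If $R<\infty$, (A.15) follows from $\bar\varepsilon\le\{\pi R+o(1)\}/\log k$. If $R=\infty$, integrating $Q'(x)\le Q'(\omega_m)\log\omega_m/\log x$ gives $\bar\varepsilon\le\{1+o(1)\}Q'(\omega_m)$, and (A.15) follows again. When $Q'(\omega)\log\omega$ has a finite limit, (A.15) holds along the whole sequence.

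By (A.3) and the upper bound of Lemma 1, $\log V_k(O,t)\le Q(\Omega)-U_\varepsilon(O)+C\log k$. Combining this with (A.14) for $S=F$,

$$\log G_k(t)\ge U_\varepsilon(O)-U_{\bar\varepsilon}(F)-C\log k.$$

By (A.13) and (A.15), $U_\varepsilon(O)=k^{1-d/R+o(1)}$, and $U_{\bar\varepsilon}(F)=o\{U_\varepsilon(O)\}$ because $D>d$. ∎

### A.6. Proofs of (2.2) and Corollary 1

Let $\boldsymbol Z_S$ be the design matrix, and put $\boldsymbol a_S=\boldsymbol Z_S(\boldsymbol Z_S^T\boldsymbol Z_S)^{-1}\boldsymbol B_S(t)$. Then

$$\hat\beta_S(t)-\beta_S(t)=\boldsymbol a_S^T(\boldsymbol e+\boldsymbol\rho_S),\qquad\rho_{S,i}=\int X_i(\beta-\beta_S).$$

The vector $\boldsymbol\rho_S$ is jointly Gaussian with $\boldsymbol Z_S$ and uncorrelated with it, hence independent of it. Since $\boldsymbol Z_S^T\boldsymbol Z_S$ is Wishart with $n$ degrees of freedom, $V_k(S,t)/|\boldsymbol a_S|^2$ has the $\chi^2_{n-q_S+1}$ distribution (Muirhead (1982), Section 3.2). This gives (2.2). Also $\|\beta-\beta_S\|_X\to0$, because $\mathcal S_k(O)$ approximates $\beta$ in $L^2$.

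Under the conditions of the corollary, Theorem 1 gives $n|\boldsymbol a_S|^2/V_k(O,t)\to1$ in probability for both choices of $S$. Furthermore, $\boldsymbol a_S^T\boldsymbol\rho_S=o_p(|\boldsymbol a_S|)$, and $\boldsymbol a_S^T\boldsymbol e/|\boldsymbol a_S|$ is $N(0,\sigma^2)$.

The vector $\boldsymbol a_O$ is the orthogonal projection of $\boldsymbol a_F$ on the column space of $\boldsymbol Z_O$. Thus

$$|\boldsymbol a_F-\boldsymbol a_O|^2=|\boldsymbol a_F|^2-|\boldsymbol a_O|^2=o_p\{V_k(O,t)/n\},$$

and the first assertion follows.

If $\beta\in C^r$, a local quasi-interpolant approximates it uniformly to order $k^{-r}$ (Schumaker (1981)). The coefficients of B-splines whose supports meet $\mathcal T$ are $O(k^{-r})$, and can be set to zero. This yields $s^*\in\mathcal S_k(O)$ with $\|\beta-s^*\|_\infty=O(k^{-r})$. By (2.1),

$$|\beta_S(t)-s^*(t)|\le V_k(S,t)^{1/2}\|\beta-s^*\|_X=O\{V_k(S,t)^{1/2}k^{-r}\}.$$

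Taking $s=B_{j_0}$ in (2.1) shows that $V_k(O,t)\ge c$. Hence $nk^{-2r}\to0$ implies $\beta_S(t)-\beta(t)=o[\{V_k(O,t)/n\}^{1/2}]$. ∎

## References

Cardot, H., Ferraty, F. and Sarda, P. (2003). Spline estimators for the functional linear model. *Statist. Sinica* **13**, 571-591.

Dym, H. and McKean, H. P. (1976). *Gaussian Processes, Function Theory, and the Inverse Spectral Problem.* Academic Press, New York.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Fisher, S. D. and Micchelli, C. A. (1980). The n-width of sets of analytic functions. *Duke Math. J.* **47**, 789-801.

Guan, T., Lin, Z. and Cao, J. (2020). Estimating truncated functional linear models with a nested group bridge approach. *J. Comput. Graph. Statist.* **29**, 620-628.

Hall, P. and Hooker, G. (2016). Truncated linear models for functional data. *J. Roy. Statist. Soc. Ser. B* **78**, 637-653.

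James, G., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. *Ann. Statist.* **37**, 2083-2108.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* **142**, 201-211.

Lin, Z., Cao, J., Wang, L. and Wang, H. (2017). Locally sparse estimator for functional linear regression models. *J. Comput. Graph. Statist.* **26**, 306-318.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley, New York.

Schumaker, L. L. (1981). *Spline Functions: Basic Theory.* Wiley, New York.

Stein, M. L. (2002). The screening effect in kriging. *Ann. Statist.* **30**, 298-323.

Stein, M. L. (2011). When does the screening effect hold? *Ann. Statist.* **39**, 2795-2819.

Sugihara, M. (2003). Near optimality of the sinc approximation. *Math. Comp.* **72**, 767-786.

Widom, H. (1964). Asymptotic behavior of the eigenvalues of certain integral equations. II. *Arch. Rational Mech. Anal.* **17**, 215-229.

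Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statist. Sinica* **23**, 25-50.
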